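# Augmented Lagrangian Methods for the Optimal Control of Obstacle Problems: A Short Proof of Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the augmented Lagrangian iteration proposed by Bergounioux for a relaxed optimal control problem of obstacle type. We give a short proof that the iteration map is Lipschitz continuous on every bounded set, for every augmentation parameter $c>0$. We also obtain the underlying saddle-point theorem by a single separation argument. It needs only the first of the two original qualification conditions, provided that the bound imposed on the obstacle multiplier is strict at a solution of the unrelaxed problem.

**KeyWords:** Obstacle problem, optimal control, augmented Lagrangian, Lipschitz stability, saddle points

## 1 Introduction

We study the optimal control of an elliptic obstacle problem with constraints on the control. The classical theory is due to Barbu (Ref.2) and to Mignot and Puel (Ref.3), among others. Lagrange multipliers may fail to exist for such problems (Ref.4), so it is useful to relax the complementarity condition.

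For the relaxed problem, Bergounioux (Ref.1) gave a saddle-point formulation and an augmented Lagrangian algorithm with Gauss-Seidel splitting. Her main result on this algorithm (Ref.1, Theorem 4.2) is that its iteration map $\Phi$ is locally Lipschitz continuous. The only proof we know is the original one, which treats the steps of the algorithm separately. In the state step it estimates the nonsmooth term in absolute value, and then absorbs the error twice. This requires $c\tilde\rho^2<1$, where $c$ is the augmentation parameter and $\tilde\rho$ bounds two of the variables on the ball considered, although the theorem is stated without this restriction. Ghanem and Zireg (Ref.5) also use step-by-step estimates and smallness conditions for a related scheme.

We prove the theorem for all $c>0$ and on all bounded sets (Theorem 4.1). The three primal steps minimize the same function, and both constraints are affine in each unknown taken alone. The nonsmooth term therefore has a favorable sign, and one inequality handles the three steps with nothing to absorb.

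That inequality is classical in sensitivity analysis: see Dafermos (Ref.6), Dontchev and Rockafellar (Ref.7), and Mairal (Ref.8, Lemma B.6) for a globally Lipschitz version. Constraints that are affine in each block are also exploited by Gao, Goldfarb and Curtis (Ref.9). Our contribution is the reduction of the whole theorem to this inequality, whose proof we include.

The saddle-point theorem of Ref.1 rests on a multiplier rule quoted there without proof. Such rules have been derived by penalizing the state equation, applying a general result of mathematical programming and passing to the limit (Refs.10-11). We obtain the saddle point directly by the standard separation method (see Luenberger, Ref.12), and the multiplier rule follows from it. The maximum principle supplies the interior point needed for separation.

Section 2 fixes the notation. Section 3 deals with the saddle point and Section 4 with the algorithm. The proof of Theorem 4.1 does not use Section 3.

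## 2 Problem Setting

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded open set with smooth boundary. Put $H=L^2(\Omega)$, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and $Y=H^2(\Omega)\cap H_0^1(\Omega)$. We write $t_\pm=\max(\pm t,0)$. The data are as follows:

- (i) $z_d,f\in H$ and $\nu,\alpha>0$;
- (ii) $U_{ad}\subset H$ is nonempty, closed and convex, and $K=\{y\in Y\mid y\ge0\}$;
- (iii) $A$ is the operator associated with a uniformly elliptic form, coercive on $H_0^1(\Omega)$,
$$a(y,z)=\int_\Omega\Big(\sum_{i,j}a_{ij}\,\partial_iy\,\partial_jz+\sum_ib_i\,\partial_iy\,z+a_0\,yz\Big)dx,$$
where the $a_{ij}$ are Lipschitz continuous and $b_i,a_0$ are bounded.

By the Lax-Milgram theorem and elliptic regularity (Ref.13, Theorem 8.12), $A:Y\to H$ is an isomorphism. **We give $Y$ the equivalent Hilbert norm $\|Ay\|$.** Product spaces carry the product norm.

For $x=(y,v,\xi)\in Y\times H\times H$, set
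$$J(x)=\tfrac12\|y-z_d\|^2+\tfrac\nu2\|v\|^2,\qquad e(x)=Ay-v-f-\xi,\qquad g(x)=(y,\xi)-\alpha .$$
The original control problem is to minimize $J$ subject to
$$y\in K,\quad v\in U_{ad},\quad \xi\ge0,\quad e(x)=0,\quad (y,\xi)=0 .$$
As in Ref.1, fix a solution $\bar x=(\bar y,\bar v,\bar\xi)$ of this problem and a number $R>\|\bar\xi\|$, and put
$$V_{ad}=\{\xi\in H\mid \xi\ge0,\ \|\xi\|\le R\},\qquad D=K\times U_{ad}\times V_{ad}.$$
The relaxed problem is
$$\min\{J(x)\mid x\in D,\ e(x)=0,\ g(x)\le0\}.\tag{$\mathcal P_\alpha$}$$

## 3 Saddle-Point Formulation

Let $x_\alpha=(y_\alpha,v_\alpha,\xi_\alpha)$ solve $(\mathcal P_\alpha)$. The linearized Lagrangian of Ref.1 is
$$\mathcal L(x,q,r)=J(x)+(q,e(x))+r\,h(x),\qquad h(x)=(y,\xi_\alpha)+(y_\alpha,\xi)-2\alpha .$$
The first qualification condition of that paper reads:
$$\text{there is }\tilde x\in D\text{ with }e(\tilde x)=0\text{ and }h(\tilde x)<0.\tag{$\mathcal H_1$}$$
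Since $h(x_\alpha)=2g(x_\alpha)$, it holds with $\tilde x=x_\alpha$ whenever $g(x_\alpha)<0$. The next statement contains Theorems 2.2 and 3.2 of Ref.1.

**Theorem 3.1** *Assume $(\mathcal H_1)$. There exist $q_\alpha\in H$ and $r_\alpha\ge0$ such that $r_\alpha g(x_\alpha)=0$ and*
$$\mathcal L(x_\alpha,q,r)\le\mathcal L(x_\alpha,q_\alpha,r_\alpha)\le\mathcal L(x,q_\alpha,r_\alpha)\tag{3.1}$$
*for all $x\in D$, $q\in H$ and $r\ge0$. Moreover, for all $(y,v,\xi)\in D$,*
$$\begin{aligned}
(y_\alpha-z_d+r_\alpha\xi_\alpha,\,y-y_\alpha)+(q_\alpha,A(y-y_\alpha))&\ge0,\\
(\nu v_\alpha-q_\alpha,\,v-v_\alpha)&\ge0,\\
(r_\alpha y_\alpha-q_\alpha,\,\xi-\xi_\alpha)&\ge0 .
\end{aligned}\tag{3.2}$$

Proof - Since $J$ and $D$ are convex and $e,h$ are affine, the set
$$M=\{(s,e(x),t)\mid x\in D,\ s>J(x)-J(x_\alpha),\ t>h(x)\}\subset\mathbb R\times H\times\mathbb R$$
is convex.

(i) *The origin is not in $M$.* Otherwise some $x\in D$ satisfies $J(x)<J(x_\alpha)$, $e(x)=0$ and $h(x)<0$. For small $\theta>0$, the point $x_\theta=(1-\theta)x_\alpha+\theta x\in D$ then satisfies $J(x_\theta)<J(x_\alpha)$, $e(x_\theta)=0$ and
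$$g(x_\theta)=(1-\theta)^2g(x_\alpha)+\theta(1-\theta)h(x)+\theta^2g(x)<0 .$$
This contradicts the optimality of $x_\alpha$.

(ii) *The set $M$ has an interior point.* If $Ay\ge0$, then $a(y_-,y_-)=-(Ay,y_-)\le0$, so $y\ge0$. Hence, for $\|\chi\|<\delta:=R-\|\bar\xi\|$, the point
$$x_\chi=(\bar y+A^{-1}\chi_+,\ \bar v,\ \bar\xi+\chi_-)$$
lies in $D$, and $e(x_\chi)=\chi$. These points form a bounded set. So $M$ contains all $(s,\chi,t)$ with $\|\chi\|<\delta$ and $s,t$ larger than a fixed constant.

(iii) By the Hahn-Banach theorem, some nonzero functional $(\mu,q_\alpha,r_\alpha)\in\mathbb R\times H\times\mathbb R$ is nonnegative on $M$. Letting $s$ or $t$ tend to $+\infty$ gives $\mu,r_\alpha\ge0$. Letting them decrease to their lower bounds gives
$$\mu\,[J(x)-J(x_\alpha)]+(q_\alpha,e(x))+r_\alpha h(x)\ge0\qquad\text{for all }x\in D.\tag{3.3}$$
If $\mu=0$, the choice $x=\tilde x$ gives $r_\alpha=0$, and the choices $x=x_\chi$ then give $q_\alpha=0$. This is excluded, so we may normalize to $\mu=1$.

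Taking $x=x_\alpha$ yields $r_\alpha g(x_\alpha)\ge0$, hence $r_\alpha g(x_\alpha)=0$. Thus $\mathcal L(x_\alpha,q_\alpha,r_\alpha)=J(x_\alpha)$, and (3.3) is the right inequality of (3.1). The left one says that $2r\,g(x_\alpha)\le0$. Finally, (3.2) is the first-order condition for $x_\alpha$ to minimize $\mathcal L(\cdot,q_\alpha,r_\alpha)$ on $D$. □

**Remark 3.1** The second qualification condition $(\mathcal H_2)$ of Ref.1 has not been used. If it is assumed, the borderline case $R=\|\bar\xi\|>0$ is covered too. Applied to a negative constant perturbation, $(\mathcal H_2)$ gives $(y,v,\xi)\in D$ with $e(y,v,\xi)\equiv-\varepsilon<0$. In step (ii), replace $\bar x$ by
$$\big(y+A^{-1}(\xi-\varepsilon)_-,\ v,\ (\xi-\varepsilon)_+\big).$$
This is a zero of $e$ in $D$ whose last component has norm less than $R$.

## 4 Lagrangian Algorithms

### 4.1 The Iteration Map

Fix $c,\rho_1,\rho_2>0$. The augmented Lagrangian is
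$$L_c(x,q,r)=J(x)+(q,e(x))+r\,g(x)+\tfrac c2\big[\|e(x)\|^2+g(x)_+^2\big].$$
One iteration of Algorithm A1 of Ref.1 is the map $\Phi(v,\xi,q,r)=(v^*,\xi^*,q^*,r^*)$, defined on $H^3\times\mathbb R$ as follows.

- Primal step. Compute successively
$$\begin{aligned}
y^*&=\arg\min_{K}\ L_c(\,\cdot\,,v,\xi,q,r),\\
v^*&=\arg\min_{U_{ad}}\ L_c(y^*,\cdot\,,\xi,q,r),\\
\xi^*&=\arg\min_{V_{ad}}\ L_c(y^*,v^*,\cdot\,,q,r).
\end{aligned}\tag{4.1}$$
- Multiplier step. With $x^*=(y^*,v^*,\xi^*)$, set
$$q^*=q+\rho_1\,e(x^*),\qquad r^*=r+\rho_2\,g(x^*)_+ .\tag{4.2}$$

After dropping constant terms, the first and third lines of (4.1) are the maps $\varphi_1,\varphi_3$ of Ref.1. Completing the square in the second shows that $v^*$ is the projection of $[q+c(Ay^*-f-\xi)]/(\nu+c)$ onto $U_{ad}$, which is the map $\varphi_2$. The update (4.2) is $\varphi_4$.

### 4.2 Lipschitz Continuity

**Theorem 4.1** *For all $c,\rho_1,\rho_2>0$, the map $\Phi$ is well defined and Lipschitz continuous on every bounded subset of $H^3\times\mathbb R$. In particular, it is locally Lipschitz continuous.*

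Proof - Let $\mathcal B$ be the class of maps between normed spaces that are Lipschitz on bounded sets. Such maps send bounded sets to bounded sets, so $\mathcal B$ is stable under composition, as well as under sums and pairing. It contains $t\mapsto t_+$ and all continuous affine or bilinear maps. It therefore contains the update (4.2) and the gradient
$$\nabla_xL_c=\nabla J+(e')^*(q+c\,e)+(r+c\,g_+)\nabla g,\tag{4.3}$$
because $e'$ is constant and $\nabla J,\nabla g$ are affine. It remains to show that each minimization in (4.1) defines a map in $\mathcal B$.

Let $u$ be any one of $y,v,\xi$, and let $p$ collect the four other arguments of $L_c$. Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the scalar product and norm in the space of $u$, and put $G(u,p)=\nabla_uL_c$.

For fixed $p$, both $e$ and $g$ are affine in $u$, so every term of $L_c$ is convex in $u$. The linear part of $u\mapsto e$ is $A$ or $-I$, hence an isometry. Thus even $L_c-\frac c2|u|^2$ is convex in $u$. It follows that the continuous function $L_c$ has a unique minimizer $u(p)$ on the closed convex constraint set, and that $G(\cdot,p)$ is strongly monotone with constant $c$.

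For $u_i=u(p_i)$, $i=1,2$, optimality gives
$$\langle G(u_1,p_1),u_1-u_2\rangle\le0\le\langle G(u_2,p_2),u_1-u_2\rangle .$$
Hence
$$c\,|u_1-u_2|^2\le\langle G(u_1,p_1)-G(u_2,p_1),u_1-u_2\rangle\le\langle G(u_2,p_2)-G(u_2,p_1),u_1-u_2\rangle ,$$
and so
$$c\,|u_1-u_2|\le|G(u_2,p_1)-G(u_2,p_2)| .\tag{4.4}$$
Let $B$ be a bounded set of parameters. Since $G\in\mathcal B$, inequality (4.4) with $p_2=0$ shows that $u(B)$ is bounded. Then $G$ is Lipschitz on $u(B)\times B$, and (4.4) shows that $u(\cdot)$ is Lipschitz on $B$. □

**Remark 4.1** Both gradients in (4.4) are evaluated at the same point $u_2$. The variation of the term $c\,g_+\nabla_u g$ between $u_2$ and $u_1$, which causes the restriction on $c$ in Ref.1, is discarded by monotonicity.

### 4.3 Fixed Points

Part (i) below is Theorem 4.3 of Ref.1, with the same argument, and is included for completeness. Part (ii) concerns Remark 4.2 of that paper, which suggests that suitable parameters might make $\Phi$ a contraction.

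**Proposition 4.1** *Let $w=(v,\xi,q,r)$ be a fixed point of $\Phi$ with $r\ge0$, and let $x^*=(y^*,v,\xi)$ be given by (4.1).*

*(i) The point $x^*$ is feasible for $(\mathcal P_\alpha)$, and (3.2) holds with $(x^*,q,r)$ in place of $(x_\alpha,q_\alpha,r_\alpha)$. If the inequality constraint is active, then $r\,g(x^*)=0$ as well.*

*(ii) Every Lipschitz constant of $\Phi$ on a neighborhood of $w$ is at least $1$.*

Proof - (i) By (4.2), $e(x^*)=0$ and $g(x^*)_+=0$. The terms containing $c$ in (4.3) therefore vanish at $x^*$, and the first-order conditions for (4.1) reduce to (3.2). The last assertion is immediate.

(ii) Let $w_\varepsilon=(v,\xi,q,r+\varepsilon)$ with $\varepsilon>0$. By (4.2), the last component of $\Phi(w_\varepsilon)$ is at least $r+\varepsilon$. Hence $\|\Phi(w_\varepsilon)-\Phi(w)\|\ge\varepsilon=\|w_\varepsilon-w\|$. □

## 5 Conclusions

The Lipschitz continuity of $\Phi$ follows from two properties of the augmented Lagrangian: it is strongly convex in each primal unknown, and its gradient is Lipschitz on bounded sets. No qualification condition or smallness assumption is needed for this.

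Like the original theorem, ours does not assert that the algorithm converges. Proposition 4.1 shows that convergence cannot be obtained by proving that $\Phi$ is a contraction on a neighborhood of a fixed point.
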